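# Riemannian Bilevel Optimization Beyond the Dimension-Free Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a fully first-order method for stochastic bilevel optimization on Riemannian manifolds. If the initial sublevel set is bounded, its complexity exponent is below the optimal dimension-free exponent in every fixed upper-level dimension $d$. With noise in both levels, it reaches $\mathbb E\|\operatorname{grad}F\|^2\le\epsilon$ in $\tilde O(\epsilon^{-2})$ gradient calls for $d\le8$, and in $\tilde O(\epsilon^{-3+12/(d+12)})$ calls for every $d$. The earlier exponents are $7/2$ on manifolds and $3$ in Euclidean space. Our lower bounds show that the exponent $2$ is optimal for $d\le 8$ and unattainable for $d\ge9$, and that the optimal exponent is $3-12/d+O(d^{-2})$ for large $d$.

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathcal M}F(x):=f(x,y^*(x))\quad\text{s.t.}\quad y^*(x)=\operatorname*{argmin}_{y\in\mathcal N}g(x,y).\tag{P}$$

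Here $\mathcal M$ and $\mathcal N$ are complete connected Riemannian manifolds, $d=\dim\mathcal M$, and $g(x,\cdot)$ is strongly geodesically convex. An algorithm sees only noisy gradients of $f$ and $g$, and must output $\hat x$ with $\mathbb E\|\operatorname{grad}F(\hat x)\|^2\le\epsilon$. All quoted bounds are converted to this squared-norm convention.

Dutta, Cheng and Sra (2024) state complexities $\tilde O(\epsilon^{-7/2})$, $\tilde O(\epsilon^{-5/2})$ and $\tilde O(\epsilon^{-3/2})$ for noise in both objectives, in $f$ only, and in neither. In Euclidean space the exponents have been lowered to $3$, $2$ and $1$, with matching lower bounds.

Those lower bounds let the dimension grow as $\epsilon\to0$. In a Riemannian problem, however, $\mathcal M$ is fixed. It is often compact or small, as when $x$ is a rotation or a few hyperparameters, even if $\mathcal N$ is huge. We show that all three exponents then drop further.

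### 1.1 Related Work

**Riemannian optimization.** Bonnabel (2013) analyzed stochastic gradient descent on manifolds. Zhang and Sra (2016) derived rates under geodesic convexity from a comparison inequality for triangles. In our analysis, curvature enters only through a packing bound on $\mathcal M$.

**Bilevel optimization.** The penalty estimator that we use is due to Kwon et al. (2023). Chen et al. (2025) obtained the exponents $3,2,1$; see also Kwon et al. (2024). Gu et al. (2026) and Pan and Yang (2026) proved $\Omega(\epsilon^{-3})$ lower bounds in high dimension. Zhang et al. (2026) determined the dimension-free complexity $\tilde\Theta(\epsilon^{-1}+\sigma_f^2\epsilon^{-2}+\sigma_g^2\epsilon^{-3})$, including its condition-number factors.

**Riemannian bilevel optimization.** Li and Ma (2024) and Han et al. (2024) use second derivatives of $g$. The fully first-order theorem of Dutta et al. (2024) is the result we improve. Our proofs do not rely on it.

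**Stationary points in fixed dimension.** For single-level problems on a cube with exact values and gradients, Vavasis (1993) combined grid search with descent to get the exponent $d/(d+2)$. Bubeck and Mikulincer (2020) obtained $(d-1)/(d+1)$, and Hollender and Zampetakis (2023) obtained $(d-1)/4$. From these works we borrow the grid warm start and the idea of trapping a descent path. We also use the square-root sampling idea of Aldous (1983) and the distance penalty of Ekeland (1974).

### 1.2 Main Contributions

A coarse value of $F$ is much cheaper to estimate than an accurate hypergradient. Our method uses coarse values to do most of the descent. It samples a net, descends a little from the best sample, and then explores the small part of the net that lies lower still.

**Theorem 1 (Informal).** *Suppose $\{F\le F(x_0)\}$ is bounded, as it is whenever $\mathcal M$ is compact. With $K$ gradient calls, Algorithm 1 achieves $\mathbb E\|\operatorname{grad}F(\hat x)\|^2=\tilde O(K^{-1/\alpha})$, with $\alpha$ as in the last column.*

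| Noise | Dutta et al. | Euclidean, dimension-free | This paper |
|---|---|---|---|
| $f$ and $g$ | $7/2$ | $3$ | $2$ if $d\le8$; $\ 1+\frac d8$ if $8\le d\le12$; $\ 3-\frac{12}{d+12}$ if $d\ge12$ |
| $f$ only | $5/2$ | $2$ | $\min\{1+\frac d8,\ 2-\frac8{d+12}\}$ |
| none | $3/2$ | $1$ | $1-\frac{12}{3d+20}$ |

Section 4 contains the formal statements. Three further features are worth noting.

- **A sharp threshold.** With noise in $g$, the rate $\tilde O(K^{-1/2})$ is attainable exactly when $d\le8$.
- **The correct gain in high dimension.** With noise in $g$, the optimal exponent lies between $3-\frac{12}{d+10}-O(d^{-6})$ and $3-\frac{12}{d+12}$.
- **Improvement without boundedness.** On arbitrary complete manifolds we obtain the exponents $3,2,1$ with no dependence on curvature or dimension. With a lower curvature bound, the first exponent is below $3$ for all $d\le11$.

## 2 Mathematical Background

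### 2.1 Some Facts from Riemannian Geometry

We give $\mathcal M\times\mathcal N$ the product metric and write $B(x,r)$ for a closed ball. A tensor field is *$L$-Lipschitz* if its values at the ends of any $C^1$ curve, compared by parallel transport along that curve, differ by at most $L$ times its length. It suffices to check this on short geodesics. If $\operatorname{grad}\varphi$ is $L$-Lipschitz, then

$$\varphi(\operatorname{Exp}_xv)\le\varphi(x)+\langle\operatorname{grad}\varphi(x),v\rangle+\tfrac L2\|v\|^2.\tag{2.1}$$

Suppose $\operatorname{Ric}_{\mathcal M}\ge-(d-1)\kappa$ and $h\le r\le\bar r$. By Bishop–Gromov volume comparison, every $h$-separated subset $\mathcal P$ of a ball of radius $r$ satisfies

$$|\mathcal P|\le C(d,\kappa,\bar r)\,(r/h)^d.\tag{2.2}$$

### 2.2 Main Definitions and Assumptions

**Definition 1.** A random point $\hat x$ is *$\epsilon$-stationary* if $\mathbb E\|\operatorname{grad}F(\hat x)\|^2\le\epsilon$.

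**Assumption 1 (Objectives).** The fields $\operatorname{grad}f$ and $\operatorname{grad}g$ are $L$-Lipschitz, and $\|\operatorname{grad}f\|\le L$. At the starting point, $F(x_0)-\inf F$ and $\|\operatorname{grad}_yg(x_0,y_0)\|$ are at most $\Delta$.

**Assumption 2 (Lower level).** Each $g(x,\cdot)$ is $\mu$-strongly geodesically convex, and $\operatorname{Hess}g$ is $L$-Lipschitz.

**Assumption 3 (Gradient access).** Each call returns a fresh unbiased estimate of $\operatorname{grad}f$ or $\operatorname{grad}g$, with variance at most $\sigma_f^2$ or $\sigma_g^2$ respectively.

**Assumption 4 (Curvature).** $\operatorname{Ric}_{\mathcal M}\ge-(d-1)\kappa$.

**Assumption 5 (Bounded sublevel set).** $\{F\le F(x_0)\}\subset B(x_0,R_0)$.

Assumptions 1–4 follow from those of Dutta et al., with smoothness read jointly in $(x,y)$ as their proofs require. We do not need their bound on $\operatorname{grad}_xg$ or their Lipschitz Hessian for $f$. Assumption 5 is additional and is used only where stated. Assumptions 4 and 5 hold on every compact $\mathcal M$.

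**Notation.** Complexity means the number of oracle calls. The constants above are known to the algorithm, and $\tilde O$ hides powers of $\log(1/\epsilon)$. Hidden constants in the upper bounds never depend on the dimension or curvature of $\mathcal N$.

### 2.3 The Hypergradient

**Lemma 1.** *Under Assumptions 1 and 2, $y^*$ is $(L/\mu)$-Lipschitz and*

$$\operatorname{grad}F(x)=\big[\operatorname{grad}_xf-\operatorname{Hess}_{xy}g\,(\operatorname{Hess}_{yy}g)^{-1}\operatorname{grad}_yf\big](x,y^*(x)).\tag{2.3}$$

*This field is bounded by $\Lambda$ and is $\Lambda$-Lipschitz, for some $\Lambda\ge1$ depending only on $L$ and $\mu$.*

## 3 Algorithm Design and Step-Size Calculations

### 3.1 Algorithm

The algorithm accesses the oracle through two estimators.

**Lemma 2.** *Under Assumptions 1–3, each of the following can be done with failure probability at most $\eta$.*

*(a) Estimate $\operatorname{grad}F(x)$ to within $\delta\le1$ using $\tilde O(1+\sigma_f^2\delta^{-2}+\sigma_g^2\delta^{-4})$ calls.*

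*(b) If $\operatorname{dist}(x,x')\le r$ and $H\le4r$, estimate $F(x')-F(x)$ to within $H/2$ using*

$$\tilde O\big(1+(r^2/H)^{2/3}+\sigma_f^2r^2H^{-2}+\sigma_g^2H^{-2}\big)\ \text{calls}.$$

*The hidden logarithms involve $\eta$, the accuracy, and the distances of the points from $x_0$.*

Nets of mesh $h$ capture low values of $F$ to order $h^2$, even where the gradient is large.

**Lemma 3.** *Suppose every point of $B(u,h)$ is within $h$ of a finite set $\mathcal P$. Then some $p\in\mathcal P$ has $\operatorname{dist}(p,u)\le2h$ and $F(p)\le F(u)+2\Lambda h^2$.*

Put $\delta=\sqrt\epsilon/6$. Given a depth $J\ge0$ and a number $H_0\ge\delta^2/\Lambda$, define

$$H_j=4^jH_0,\qquad h_j=\sqrt{H_j/\Lambda},\qquad r_j=\frac{40(J+1)H_j}{\delta},\qquad s_j=\delta\Big(2-\frac j{J+1}\Big),$$

$$\Psi_{j,x}(u)=F(u)-F(x)+s_j\operatorname{dist}(x,u).$$

Below, "halt" ends the entire algorithm, while "return" ends only the current call.

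**Algorithm 1.**

$\mathrm{Escape}_0(x,\Omega)$. Repeat the following $\lceil80\Lambda H_0/\delta^2\rceil$ times, then return $x$.

1. Compute an estimate $\hat G$ of $\operatorname{grad}F(x)$ to within $\delta$.
2. If $\|\hat G\|\le4\delta$, halt with output $x$. Otherwise set $x\leftarrow\operatorname{Exp}_x\big(-\frac\delta\Lambda\hat G/\|\hat G\|\big)$.

$\mathrm{Escape}_j(x,\Omega)$ for $j\ge1$. Write $H,h,r,\Psi$ for $H_j,h_j,r_j,\Psi_{j,x}$. When needed, compute and store estimates with $\Psi\le\hat\Psi\le\Psi+H$ by Lemma 2(b), taking $\hat\Psi(x)=0$. Choose a maximal $h$-separated subset of $B(x,r+4h)$, and let $\mathcal P$ be its intersection with $\Omega$.

1. **Sample.** Draw $\lceil|\mathcal P|^{1/2}\log(1/\eta)\rceil$ uniform points of $\mathcal P$. Let $x_1$ minimize $\hat\Psi$ over these points and $x$. Put $v=\hat\Psi(x_1)$.
2. **Descend.** Set $x_2=\mathrm{Escape}_{j-1}(x_1,\Omega)$ and $A=\{x_2\}$.
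3. **Flood.** While some untested $p\in\mathcal P$ lies within $5h$ of $A$, test it, and add it to $A$ if $\hat\Psi(p)\le v-2H$. As soon as $A$ contains a point at distance at least $r$ from $x$ (possibly $x_2$), return that point.
4. **Trap.** Let $x_3$ minimize $\hat\Psi$ over $A$, and put $\Omega'=\{u\in\Omega:\operatorname{dist}(u,A)\le3h\}$. Call $\mathrm{Escape}_{j-1}(x_3,\Omega')$.

### 3.2 Step-Size Design Principle

After Step 1, at most $|\mathcal P|^{1/2}$ net points lie clearly below $v$. Many more may lie near $v$, so flooding immediately could be expensive. Step 2 moves below this plateau. The call in Step 4 always halts, which keeps the recursion from branching repeatedly.

We use three parameter settings.

- **(S0)** $J=0$ and $H_0=\delta^2/\Lambda$.
- **(S1)** $J=1$ and any $H_0\in[\epsilon,1]$.
- **(S2)** $H_0=\delta^2/\Lambda$, and $J$ is the largest integer with $r_J\le1$. Then $J=O(\log(1/\epsilon))$ and $H_J=\tilde\Theta(\sqrt\epsilon)$.

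In *repeated mode* we iterate $x\leftarrow\mathrm{Escape}_J(x,\mathcal M)$ from $x_0$. In *single mode* we replace $r_J$ by $R_0+1$ and call $\mathrm{Escape}_J(x_0,\mathcal M)$ once. If the algorithm has not halted within the budget of Theorem 2, it outputs $x_0$.

## 4 Non-Asymptotic Convergence Analysis

Define

$$W=1+\frac{\sigma_f^2}{\epsilon}+\frac{\sigma_g^2}{\epsilon^2},\qquad V(H)=H^{-d/4}\Big(H^{-2/3}+\frac{\sigma_f^2+\sigma_g^2}{H^2}\Big).$$

**Theorem 2.** *For all small $\epsilon$, with $\eta$ a suitable power of $\epsilon$, Algorithm 1 finds an $\epsilon$-stationary point within the following numbers of calls.*

1. *Under Assumptions 1–3: $\tilde O(W/\epsilon)$, with constants depending only on $L,\mu,\Delta$.*
2. *Under Assumptions 1–4: $\tilde O\big(\epsilon^{-1/2}(W+V(\sqrt\epsilon))\big)$.*
3. *Under Assumptions 1–5:*

$$\tilde O\Big(\min\Big\{W+V(\sqrt\epsilon),\ \min_{\epsilon\le H\le1}\big[HW/\epsilon+V(H)\big]\Big\}\Big).$$

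*In parts 2 and 3 the constants also depend on $d$ and $\kappa$, and in part 3 on $R_0$.*

**Corollary 3.** *For fixed noise levels, Assumptions 1–5 give complexity $\tilde O(\epsilon^{-\alpha})$ with $\alpha$ as in Theorem 1. Under Assumptions 1–4, noise in both levels costs $\tilde O(\epsilon^{-\min\{3,\ \max\{5/2,\ (d+12)/8\}\}})$.*

**Theorem 4.** *Fix $d\ge1$ and $\sigma_g>0$. Let $\mathcal M=\mathcal N=\mathbb R^d$ and $\sigma_f=0$. There are constants $L,\mu,\Delta,R_0$, depending only on $d$, such that any randomized algorithm finding an $\epsilon$-stationary point of every instance satisfying Assumptions 1–5 needs $\Omega(\epsilon^{-\alpha'})$ calls, where*

*(a) $\alpha'=2$ for every $d$;*

*(b) $\alpha'=2+\frac1{80}$ for $d\ge9$;*

*(c) $\alpha'=2+\frac{d-2}{d+10}(1-\vartheta_d)$ for $d\ge23$, with $\vartheta_d=\prod_{k=23}^d\frac{(k+4)(k-3)}{(k+9)(k-2)}=O(d^{-6})$.*

*The hard instances also have bounded $\operatorname{grad}_xg$ and Lipschitz $\operatorname{Hess}f$.*

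Appendix A proves the lemmas, Appendix B the upper bounds, and Appendix C the lower bounds.

## 5 Limitations and Future Work

The constants in parts 2 and 3 of Theorem 2, including the logarithmic factors, grow exponentially with $d$. The method is not single-loop, and it uses nets and minimizing geodesics whose computation we do not count.

For $d\ge9$ our upper and lower exponents do not coincide. We prove no lower bound for $\sigma_g=0$. Theorem 4 concerns the worst case over the class and does not assert hardness on each individual manifold.

Like Dutta et al., we impose smoothness and strong convexity globally. This excludes some lower-level spaces, such as the whole hyperbolic plane (Hamilton and Moitra, 2021), so a local version would be useful.

## 6 Conclusion

When the initial sublevel set is bounded, the dimension-free exponents for first-order bilevel optimization are not optimal in any fixed dimension. With lower-level noise, the best exponent is $2$ up to dimension eight, exceeds $2$ from dimension nine on, and approaches $3$ like $3-12/d$.

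# Appendix

| Symbol | Meaning |
|---|---|
| $\Lambda$ | Smoothness of $F$ |
| $H_j,\ h_j,\ r_j,\ s_j$ | Value accuracy, mesh, search radius and penalty slope at level $j$ |
| $W$ | Cost of one hypergradient estimate, up to logarithms |
| $V(H)$ | Cost of sampling and flooding a ball of constant radius at accuracy $H$, up to logarithms |

## A Detailed Proofs of Lemmas 1–3

### A.1 Proof of Lemma 1

Completeness and strong convexity give a unique minimizer, with

$$\operatorname{dist}(y,y^*(x))\le\|\operatorname{grad}_yg(x,y)\|/\mu.\tag{A.1}$$

Write $Q=\operatorname{Hess}_{yy}g\succeq\mu I$ and $E=\operatorname{Hess}_{xy}g$, so that $\|E\|\le L$. The implicit function theorem gives $Dy^*=-Q^{-1}E^*$. This yields the Lipschitz bound on $y^*$ and, by the chain rule, (2.3).

The fields $\operatorname{grad}f$, $E$ and $Q^{-1}$ are bounded and Lipschitz. For the last, use $Q_1^{-1}-Q_2^{-1}=Q_1^{-1}(Q_2-Q_1)Q_2^{-1}$. Hence the bracket in (2.3) is bounded and Lipschitz on $\mathcal M\times\mathcal N$.

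Apply this along $(x(t),y^*(x(t)))$ for a curve $x(t)$. The lifted curve is at most $1+L/\mu$ times as long, and transport along it acts on $T\mathcal M$ as transport along $x(t)$. ∎

### A.2 Proof of Lemma 2

*Means.* A mean with variance $\sigma^2$ can be estimated to within $\tau$, with high probability, from $\tilde O(1+\sigma^2/\tau^2)$ samples (Nemirovski and Yudin, 1983). Form logarithmically many averages, each within $\tau/3$ of the mean with probability at least $3/4$. Select one that is within $2\tau/3$ of a majority of them.

*Inner problems.* Let $\varphi=(g+\nu f)(x,\cdot)$ with $0\le\nu\le\mu/(2L)$. It is $\mu/2$-strongly convex with $2L$-Lipschitz gradient, so

$$\mu(\varphi-\min\varphi)\le\|\operatorname{grad}\varphi\|^2\le4L(\varphi-\min\varphi).$$

By (2.1), a gradient step of size $1/(2L)$ with gradient error at most $\tau$ lowers $\varphi$ by at least $(\|\operatorname{grad}\varphi\|^2-\tau^2)/(4L)$. At $y_0$ the gradient norm is at most $\Delta+L+L\operatorname{dist}(x,x_0)$. Thus $\tilde O(1)$ steps give $\|\operatorname{grad}\varphi\|=O(\tau)$, at cost $\tilde O(1+(\sigma_g^2+\nu^2\sigma_f^2)/\tau^2)$.

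*(a)* Compute $y$ and $z$ with $\|\operatorname{grad}_y(g+\nu f)(x,y)\|\le\nu^2$ and $\|\operatorname{grad}_yg(x,z)\|\le\nu^2$. By (A.1), $\operatorname{dist}(z,y^*)=O(\nu^2)$, and $y=\operatorname{Exp}_{y^*}w$ with $\|w\|=O(\nu)$. Taylor expansion along this geodesic, in a parallel frame, gives

$$Qw+\nu\operatorname{grad}_yf=O(\nu^2),\qquad\operatorname{grad}_xg(x,y)-\operatorname{grad}_xg(x,z)=Ew+O(\nu^2),$$

where $Q$, $E$ and $\operatorname{grad}_yf$ are evaluated at $(x,y^*)$. By (2.3),

$$\operatorname{grad}_xf(x,y)+\nu^{-1}\big[\operatorname{grad}_xg(x,y)-\operatorname{grad}_xg(x,z)\big]=\operatorname{grad}F(x)+O(\nu).$$

Estimate the gradient of $f$ here to within $\nu$, and those of $g$ to within $\nu^2$. Taking $\nu$ to be a small multiple of $\delta$ proves (a).

*(b)* Compute $y$ and $y'$ within $H/(8L)$ of $y^*(x)$ and $y^*(x')$, at cost $\tilde O(1+\sigma_g^2/H^2)$. It remains to estimate $f(x',y')-f(x,y)$ to within $H/4$.

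Let $c:[0,1]\to\mathcal M\times\mathcal N$ be a minimizing geodesic from $(x,y)$ to $(x',y')$. Its length $\ell$ is $O(r)$. Draw $t_i$ uniformly from $[(i-1)/n,i/n]$, and average the inner products of $\dot c(t_i)$ with a stochastic gradient of $f$ at $c(t_i)$.

This average is unbiased. Since $(f\circ c)'$ is $L\ell^2$-Lipschitz, its variance is at most $\ell^2\sigma_f^2/n+L^2\ell^4/n^3$. Some $n=O(1+(r^2/H)^{2/3}+\sigma_f^2r^2/H^2)$ makes this at most $H^2$. Apply the mean estimator to independent copies. ∎

### A.3 Proof of Lemma 3

Let $G=\|\operatorname{grad}F(u)\|$. Obtain $u'$ by a geodesic step of length $h$ against the gradient, taking $u'=u$ if $G=0$. Then

$$F(u')\le F(u)-hG+\Lambda h^2/2,\qquad\|\operatorname{grad}F(u')\|\le G+\Lambda h.$$

Choose $p\in\mathcal P$ within $h$ of $u'$. By (2.1), $F(p)\le F(u')+h(G+\Lambda h)+\Lambda h^2/2\le F(u)+2\Lambda h^2$. ∎

## B Proofs of Theorem 2 and Corollary 3

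Call a sampling step *successful* if at most $|\mathcal P|^{1/2}$ points of $\mathcal P$ have smaller $\Psi$ than every sample. This holds once a sample is among the $\lceil|\mathcal P|^{1/2}\rceil$ lowest points, so it fails with probability at most $\eta$. Until the end of Section B.3, assume that all sampling steps and estimates succeed.

### B.1 Descent Lemma for Escape

Put $\mathcal C_j(x)=\{\Psi_{j,x}\le0\}$. Call $(x,\Omega)$ *$j$-admissible* if $x\in\Omega$ and

$$u\in\Omega\cap\mathcal C_j(x),\quad u'\in\mathcal C_j(x),\quad\operatorname{dist}(u,u')\le2h_j\quad\Longrightarrow\quad u'\in\Omega.$$

The pair $(x,\mathcal M)$ is always admissible. The triangle inequality and $s_j\le s_{j-1}$ give

$$\Psi_{j,x}(u)\le\Psi_{j,x}(x')+\Psi_{j,x'}(u)\le\Psi_{j,x}(x')+\Psi_{j-1,x'}(u).\tag{B.1}$$

**Proposition B.1.** *Let $(x,\Omega)$ be $j$-admissible. Then $\mathrm{Escape}_j(x,\Omega)$ either halts at a point with $\|\operatorname{grad}F\|\le5\delta$, or returns $x'\in\Omega\cap\mathcal C_j(x)$ with*

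$$\Psi_{j+1,x}(x')\le-10H_{j+1}.\tag{B.2}$$

*The call in Step 4 never returns. At the top level of single mode, everything except (B.2) still holds.*

*Proof.* A halting point has $\|\operatorname{grad}F\|\le4\delta+\delta$.

For $j=0$, (2.1) shows that each step lowers $F$ by at least $5\delta^2/(2\Lambda)$. It therefore lowers $\Psi_{0,x}$ by at least $\delta^2/(2\Lambda)$. Steps have length $\delta/\Lambda\le h_0$, so the iterates remain in $\Omega$. After all steps, $\Psi_{1,x}\le\Psi_{0,x}\le-40H_0=-10H_1$.

Now let $j\ge1$ and argue by induction. We have $\Psi(x_1)\le v\le0$, so (B.1) gives $\mathcal C_{j-1}(x_1)\subset\mathcal C_j(x)$. Hence $(x_1,\Omega)$ is $(j-1)$-admissible. If Step 2 does not halt, then $x_2\in\Omega$ and

$$\Psi(x_2)\le v-10H.\tag{B.3}$$

Every point of $A$ thus lies in $\Omega\cap\mathcal C_j(x)$. A returned point is at distance at least $r$ from $x$, so

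$$\Psi_{j+1,x}(x')\le-\delta r/(J+1)=-10H_{j+1}.$$

Suppose instead that Step 4 is reached. Then $A\subset B(x,r)$, and (B.3) gives $\Psi(x_3)\le\hat\Psi(x_2)\le v-9H$. We claim that

$$u\in\Omega',\ \ \Psi(u)\le v-9H\quad\Longrightarrow\quad\operatorname{dist}(u,A)\le2h,\ \ \Psi(u)\ge\Psi(x_3)-7H.\tag{B.4}$$

Indeed, $B(u,h)\subset B(x,r+4h)$. By Lemma 3 and $\delta h\le H$, some net point $p$ within $2h$ of $u$ has $\Psi(p)\le\Psi(u)+6H\le v-3H$. Admissibility gives $p\in\Omega$. Since $p$ is within $5h$ of $A$ and $\hat\Psi(p)\le v-2H$, it belongs to $A$. Finally, $\Psi(x_3)\le\hat\Psi(p)\le\Psi(u)+7H$. This proves (B.4).

Next, $(x_3,\Omega')$ is $(j-1)$-admissible. Take $u,u'\in\mathcal C_{j-1}(x_3)$ with $u\in\Omega'$ and $\operatorname{dist}(u,u')\le2h_{j-1}=h$. By (B.1), both have $\Psi\le v-9H$. Admissibility of $(x,\Omega)$ gives $u'\in\Omega$, and (B.4) gives $\operatorname{dist}(u',A)\le3h$.

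If the call in Step 4 returned a point $u$, then $u\in\Omega'$ and $\Psi(u)\le\Psi(x_3)-10H$. This contradicts (B.4). ∎

### B.2 Counting Oracle Calls

**Proposition B.2.** *One top-level call generates at most $J+1$ calls at each level. Under Assumption 4, a call at level $j\ge1$ makes $\tilde O((r_j/h_j)^{d/2})$ value estimates of its own.*

*Proof.* Only a halting call can make two subcalls, and each level has at most one halting call. So the number of calls increases by at most one from each level to the next.

A point accepted in Step 3 has $\Psi\le v-2H$, while every sample has $\Psi\ge v-H$. Thus at most $|\mathcal P|^{1/2}$ points are accepted. By (2.2), each point of $A$ has $O(1)$ net points within distance $5h$, and $|\mathcal P|=O((r/h)^d)$. All radii are bounded independently of $\epsilon$ in the settings used below, so (2.2) applies. ∎

### B.3 Proof of Theorem 2

By Lemma 2(a), a level-$0$ call costs $\tilde O(H_0W/\epsilon)$.

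*Part 1.* Use (S0) in repeated mode. Each return lowers $F$ by at least $40H_0$, so there are $O(1/\epsilon)$ calls.

*Part 3.* In single mode, a returned point would have $F\le F(x_0)$ and distance at least $R_0+1$ from $x_0$. Assumption 5 excludes this, so the call halts.

With (S1) and $H_0=H$, Proposition B.2 and Lemma 2(b) bound the cost by $\tilde O(HW/\epsilon+V(H))$.

With (S2), put $z=H_j/\epsilon$. Up to constants and logarithms, $z$ ranges over $[1,\epsilon^{-1/2}]$ and $r_j$ equals $H_j/\sqrt\epsilon$, including at the top level. A level-$j$ call therefore costs

$$\tilde O\Big(z^{d/4}\big(z^{2/3}+\sigma_f^2\epsilon^{-1}+\sigma_g^2\epsilon^{-2}z^{-2}\big)\Big).$$

Each term is a power of $z$, so it is largest at an endpoint. The endpoints give $W$ and $V(\sqrt\epsilon)$. There are $O(J^2)$ calls in all.

*Part 2.* Use (S2) in repeated mode. Each top-level call costs $\tilde O(W+V(\sqrt\epsilon))$. Each return lowers $F$ by at least $10H_{J+1}=\tilde\Theta(\sqrt\epsilon)$.

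*Failures.* Up to the first failure, the number of randomized subroutines is polynomial in $1/\epsilon$ and $\log(1/\eta)$. Choosing $\eta$ as a large enough power of $\epsilon$ makes the total failure probability at most $\epsilon/(4\Lambda^2)$. By Lemma 1,

$$\mathbb E\|\operatorname{grad}F(\hat x)\|^2\le25\delta^2+\epsilon/4<\epsilon.\qquad∎$$

### B.4 Proof of Corollary 3

The quantity $W+V(\sqrt\epsilon)$ is $O(\epsilon^{-2}+\epsilon^{-1-d/8})$ with noise in both levels, and $O(\epsilon^{-1-d/8})$ with noise only in $f$. In $HW/\epsilon+V(H)$, take $H=\epsilon^{12/(d+12)}$, $\epsilon^{8/(d+12)}$ and $\epsilon^{12/(3d+20)}$ in the three noise regimes respectively. This gives the table. The last assertion follows from parts 1 and 2. ∎

## C Proof of Theorem 4

Hiding a descent path goes back to Aldous (1983) and Vavasis (1993). Revealing information only with small probability is due to Arjevani et al. (2023). Lemma C.1 is a multiscale version of the couplings of Gu et al. (2026) and Pan and Yang (2026). Zhang et al. (2026) use a different recursive hierarchy in high dimension.

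Throughout, $c,C>0$ denote constants depending only on $d$. We now set $\delta=C\sqrt\epsilon$ with $C$ large, and take $\epsilon$ small.

### C.1 Reduction to a Probing Game

A *piece of scale $\ell\ge1$* is a smooth function $u$ with $\|\nabla^iu\|\le C\ell^{2-i}$ for $0\le i\le3$. Our families of pieces $u_b$ are finite, and each point lies in at most $C$ supports. A *probe* at $x$ uncovers each piece whose support contains $x$, independently with probability $q_b=\min\{1,q\ell_b^4\}$. Here $q=C\delta^4/\sigma_g^2$. Uncovered pieces are shown in full, and nothing else is shown.

**Lemma C.1.** *Let $U=U_0+\sum_bu_b$ on $\mathbb R^d$. Suppose $U_0$ is known and $\delta^2U_0(x/\delta)$ has derivatives of orders $1$ to $3$ bounded by $C$. Suppose the pieces form at most $d$ classes, with $\delta\ell_b^2\le\ell_{b'}$ whenever $b$ and $b'$ share a class.*

*Then $F(x)=-\delta^2U(x/\delta)$ is the objective of a problem (P) with $\mu=1/2$ and the derivative bounds required in Theorem 4. Its oracle satisfies Assumption 3, and each call can be simulated by one probe.*

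*Proof.* Fix a smooth compactly supported $\zeta$ with $\zeta(s)=s$ on $[-1,1]$. Let $j(b)$ be the class of $b$, and put $\lambda_b=\delta\ell_b\le1$. For a large constant $\Gamma$, define

$$f=-\delta^2U_0(x/\delta)-\Gamma\sum_jy_j,\qquad g=\tfrac12\|y\|^2-\sum_bg_b,\qquad g_b=\frac{\delta^2u_b(x/\delta)}{\Gamma}\,\lambda_b\,\zeta\Big(\frac{y_{j(b)}}{\lambda_b}\Big).$$

Then $\|\nabla^ig_b\|\le C\lambda_b^{3-i}/\Gamma$ for $i\le3$. This gives strong convexity and all derivative bounds.

Consider $y_j=\Gamma^{-1}\delta^2\sum_{j(b)=j}u_b(x/\delta)$. The class condition gives $|y_{j(b)}|\le\lambda_b$ for every $b$. Hence $\nabla_yg=0$ at this point, so it equals $y^*(x)$, and $F$ is as claimed.

The oracle returns $\nabla f$ exactly. For $g$ it returns $(0,y)-\sum_b\xi_b\nabla g_b/q_b$, with independent $\xi_b\sim\mathrm{Bernoulli}(q_b)$. This is unbiased, has variance at most $C\delta^4/q\le\sigma_g^2$, and involves only uncovered pieces. ∎

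We start at $(0,0)$. Lower bounds extend to larger $d$ by adding $\sqrt{1+\|x'\|^2}$ to $f$ in the extra variables $x'$.

**Proof of (a).** Take $d=1$ and $F_\pm(x)=\sqrt{1+x^2}\pm c\delta^2\zeta(x/\delta)$, with $c|\zeta'|\le1/4$ and a random sign. There is one piece, of scale $1$.

For $|x|\ge\delta$, both derivatives have magnitude at least $\delta/4$. For $|x|\le\delta$ they differ by $2c\delta$. So every $x$ has $|F'_\pm(x)|\ge c\delta$ for at least one sign.

With probability at least $1/2$, all coins in the first $1/(2q)$ probes fail, and the output is independent of the sign. Hence $\mathbb E|F'(\hat x)|^2\ge c^2\delta^2/4>\epsilon$. ∎

### C.2 Mazes

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, with $\chi'<0$ in between. Fix a smooth $a:[0,\infty)\to[0,\infty)$, constant near $0$, with $0\le a'\le1$ and $a(s)=s$ for $s\ge1$. Put $a_\ell(u)=\ell\,a(\|u\|/\ell)$.

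A *bump* is a function $\chi(\|A(w-p)\|)$ with $A$ invertible, and its *size* is $\|A^{-1}\|$. Write $X_{p,r}(w)=\chi(\|w-p\|/r)$.

A *maze* on $\mathbb R^k\ni x=(t,w)$ has parameters $1\le\ell\le h\le\rho\le R/10$ and a slope $S$. Its *exit* $e=(t_e,w_e)$ is uniform in $[4R,5R]\times[0,R]^{k-1}$. The maze is the function

$$U=U_0+D(t)X(t,w)+\sum_m\beta_m(t)G_m(w)+Z(t,w),$$

where

$$U_0=-Sa_\ell(t)-a_\ell(w),\qquad Z=-2\chi\Big(\frac{|t-t_e|}{2\rho}\Big)X_{w_e,4\rho}(w)\,a_{\rho/2}(w-w_e),$$

$$D(t)=S\big[a_\ell(t+2\ell)-a_{\rho/2}(t-t_e)+t_e+2\ell\big]\,\chi\Big(\frac{t-t_e}{2\rho}\Big).$$

Thus $D=0$ for $t\le-3\ell$, and $D=2S(t+2\ell)$ on $[-\ell,t_e-\rho/2]$. The term $DX$ is a ridge rising from the origin to the exit.

The cross-section $X(t,\cdot)$ equals $X_{0,\ell}$ for $t\le\ell$, equals $X_{w_e,h}$ on $[3R,t_e-10\rho]$, and equals $X_{w_e,2\rho}$ for $t\ge t_e-4\rho$. In between it evolves smoothly by two kinds of moves, using bumps of size at most $Ct$ at time $t$.

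- **Slide.** Here $X=X_{p(t),r(t)}$ with $\|p^{(i)}\|+|r^{(i)}|\le Cr^{1-i}$ for $i=1,2,3$. Resting is a slide, as is the final widening about $w_e$.
- **Fade** from a bump $X^-$ to a bump $X^+$. This occupies three consecutive intervals of length $\tau$. In the middle one, $X=\gamma(t)X^-+(1-\gamma(t))X^+$ with $\gamma$ falling from $1$ to $0$. The fade contributes one term $\beta(t)G(w)$, where $\beta$ rises from $0$ to $1$, stays at $1$, and falls to $0$ over the three intervals. All transitions are rescaled copies of $\chi$.

The function $G$ is the *guide* of the fade. We require $|\beta'G|\le S/4$ everywhere. On $\Sigma=(\operatorname{supp}X^-\cup\operatorname{supp}X^+)\setminus\{X^-=X^+=1\}$ we also require

$$\|\nabla G\|\ge2,\qquad\langle\nabla G,\nabla X^\pm\rangle\ge0.\tag{C.1}$$

In all our mazes, $U-U_0$ is supported inside a ball $B(0,\bar R)$ with $\bar R=CR$, and $|U|\le CSR$ on $B(0,4\bar R)$.

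**Lemma C.2.** *If $S$ exceeds a suitable constant, then $\|\nabla U(x)\|\ge1$ whenever $\|x-e\|\ge\rho$. Moreover, $\langle\nabla U,x\rangle\le0$ for $\|x\|\ge\bar R$, and $\langle\nabla U,x-e\rangle\le0$ for $\rho\le\|x-e\|\le2\rho$.*

*Proof.* We use $\|\nabla a_\ell\|\le1$ and $|\partial_tZ|\le C$.

*Start.* For $t\le-\ell$ we have $\partial_tU\ge S$. The same holds if $|t|\le\ell$ and $\|w\|\le\ell$. If $|t|\le\ell$ and $\|w\|\ge\ell$, then $-\nabla a_\ell(w)$ and $D\nabla_wX$ both point inward, so $\|\nabla_wU\|\ge1$.

*Middle of a fade.* On $\Sigma$, (C.1) gives $\|\nabla_wU\|\ge2-1$. Off $\Sigma$, $X$ is $0$ or $1$ and constant in $t$, so $|\partial_tU|=S$.

*Other times in $[\ell,t_e-\rho/2]$.* Here $X(t,\cdot)$ is a single bump. If $1/4\le X\le3/4$, then $D\|\nabla_wX\|\ge cS$. The $w$-gradients of the guide and of $Z$ have nonnegative inner product with $\nabla_wX$, so $\|\nabla_wU\|\ge cS-1$.

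For other values of $X$, differentiate along $(1,\mathbf v)$. Take $\mathbf v=p'+(w-p)r'/r$ on the support of a sliding bump, and $\mathbf v=0$ otherwise. The derivative of $X$ in this direction is zero, and $\|\mathbf v\|\le C$. The derivative of $U$ therefore has magnitude at least $S|2X-1|-S/4-C\ge S/4-C$.

*End.* For $t\ge t_e+\rho/2$ we have $\partial_tU\le-S+C$. Let $|t-t_e|\le\rho/2$. Off the support of $X$, $\partial_tU=-S$. On that support, if $\|w-w_e\|\ge\rho/2$, then $\nabla_wZ$ has norm $2$ and is aligned with $\nabla_wX$, so $\|\nabla_wU\|\ge1$. The remaining points have $\|x-e\|<\rho$.

*Inner products.* For $\|x\|\ge\bar R$ we have $U=U_0$, which gives the first inequality. On $B(e,2\rho)$,

$$U=\text{const}-Sa_{\rho/2}(t-t_e)-2a_{\rho/2}(w-w_e)-a_\ell(w).$$

The last term contributes at most $\|w-w_e\|$ to $\langle\nabla U,x-e\rangle$, and the others contribute nonpositively. If $\|w-w_e\|\ge\rho/2$, the term in $w-w_e$ contributes $-2\|w-w_e\|$. Otherwise $\|x-e\|\ge\rho$ forces $|t-t_e|\ge\rho/2$, and the term in $t$ contributes at most $-S\rho/2$. ∎

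We will split $U-U_0$ into pieces and label some of them *terminal*, so that the others are jointly independent of $e$. A random maze has *hardness $T$* if every strategy making at most $T/q$ probes uncovers a terminal piece with probability at most $1/4$.

### C.3 The Base Maze

**Lemma C.3.** *Let $k\ge5$, $\sqrt R\le\rho\le R/10$ and $R^2(\rho/R)^k\le1$. There is a maze on $\mathbb R^k$ with constant $S$, pieces of scale at most $C\sqrt R$, and hardness $c$.*

*Proof.* Take $\ell=1$ and $h=\sqrt R$. On $[1,R]$ use a single slide with centre $\varphi(t)w_e$ and radius $r(t)$. Take $\varphi=t/R$ and $r=\sqrt t$ on $[2,R/2]$, and interpolate smoothly to $(\varphi,r)=(0,1)$ at $t=1$ and $(1,h)$ at $t=R$.

Split $U-U_0$ by a dyadic partition of unity in $1+|t|$. Where $1+|t|\asymp2^i$, we have $D\le C2^i$ and radius at least $c2^{i/2}$. This part is therefore a piece of scale $2^{i/2}$. Label all pieces terminal.

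Until something is uncovered, the probes agree with those of a run in which nothing is shown. Those probes are independent of $e$. A fixed point with $2\le t\le6R$ lies in a support only if $\|w-\varphi(t)w_e\|\le C\sqrt t$ or $\|x-e\|\le C\rho$. So it uncovers a piece with probability at most

$$Cqt^2\big(t^{-(k-1)/2}+(\rho/R)^k\big)\le Cq.$$

For other $t$ the same bound is immediate. A union bound finishes the proof. ∎

### C.4 Chaining Mazes

Let $U'$ be a maze on $\mathbb R^{k-1}$ with parameter $R'$, exit $e'$ and exit radius $\rho'=h$. By Lemma C.2, for any centre $o$ the function

$$G(w)=2X_{o,2\bar R'}(w)\,U'(w-o)$$

satisfies (C.1) for a fade from $X_{o,\bar R'}$ to $X_{o+e',h}$. Call such a fade a *room*.

Consider a maze with $n$ rooms. Room $i$ has location $\omega_i$ (its centre $o_i$ and its time) and submaze $U_i$ with exit $e_i$. All locations, all submazes and $e$ are independent. Assume $\ell=h$ and $SR\le Ch^2$, and that all bump semi-axes and fade lengths are at least $h$. Assume also that guides outside rooms are pieces of scale $h$.

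Cut $DX$ at each room into its $\gamma X^-$ and $(1-\gamma)X^+$ parts. *Link $i$* is the portion between rooms $i$ and $i+1$, together with the intervening non-room guide terms. Link $0$ is the initial portion, and link $n$ is the final portion together with $Z$. Each link is a piece of scale $h$. In our constructions, link $i$ depends only on $(\omega_i,e_i,\omega_{i+1})$, where $\omega_{n+1}=e$. Only link $n$ is terminal.

The guide term of room $i$ inherits the pieces of $U_i$, with unchanged scales. It also contains the truncated background of $U_i$, which is determined by $\omega_i$. If $U_i$ has rooms of its own, this background is one piece with the scale of its links. If $U_i$ is a base maze, split the two background terms dyadically in their own variables, as in Lemma C.3. Give link $i$ and all pieces of room $i$ the *index* $i$.

**Lemma C.4.** *Let the submazes have hardness $T'\ge c$, and let $n$ be large. Suppose that for every point $x$ and every $1\le i<n$,*

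$$\Pr(x\in\text{support of link }i\mid\omega_i)\le\frac C{h^4T'},\qquad\Pr(x\in\text{a support of index}>i)\le\frac C{h^4nT'}.\tag{C.2}$$

*Then the maze has hardness $cnT'$.*

*Proof.* Let $m=\lfloor c'T'/q\rfloor$ for a small constant $c'$. Consider a modified run with stages $i=1,\dots,n-1$, adding dummy probes if the strategy stops. During stage $i$, pieces of index greater than $i$ are withheld. The stage ends after $m$ probes, or earlier if link $i$ or a terminal piece of $U_i$ is uncovered.

Condition on $\omega_1,\dots,\omega_i$, on $U_1,\dots,U_{i-1}$, and on the history before stage $i$. The remaining data keep their original law. Until the stage ends, its probes agree with those obtained by also withholding link $i$ and the terminal pieces of $U_i$. These probes are independent of $e_i$ and of all later data.

By the hardness of $U_i$ and (C.2), the stage ends early with probability at most $1/4+Cmq/T'\le1/2$. A piece of larger index would have been uncovered during the stage with probability at most $Cmq/(nT')\le1/(8n)$.

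The number of full stages therefore dominates a $\mathrm{Binomial}(n-1,1/2)$ variable. With probability at least $7/8$, the stages contain at least $nm/4$ probes. With probability at least $7/8$, withholding changes no answer. When both events hold, the true run uncovers no piece of index $n$ in its first $nm/4$ probes. ∎

### C.5 Proof of Parts (b) and (c)

At the top level we take $R=1/\delta$ and $\rho=h$. Write $p_i=o_i+e_i$ and $p_0=0$.

**Dimension nine.** Set

$$R=h^2,\qquad R'=h^{3/2},\qquad n=\lfloor h^{1/20}\rfloor,\qquad b=R/n.$$

The submazes are base mazes on $\mathbb R^8$. Lemma C.3 applies because $R'^2(h/R')^8=1/h$.

Split $[R,2R]$ into $n$ slots of length $b$, and draw $o_i$ uniformly from $[0,b]^8$. In the first quarter of slot $i$, slide along the segment from $X_{p_{i-1},h}$ to $X_{o_i,h}$. At a time $t_i$ uniform in the second quarter, widen to $X_{o_i,\bar R'}$ by a slide of duration $R'$. Follow this by room $i$, with $\tau=R'$. Finally, slide from $p_n$ to $w_e$ during $[2R,3R]$. Since $|G|\le CR'$, a large constant $S$ ensures $|\beta'G|\le S/4$.

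We check (C.2). Only $O(1)$ indices are relevant at a given time, and the supports have three kinds of parts.

- Room $i$ and its widening lie within $CR'$ of $(t_i,o_i)$. They contain a fixed point with probability at most $C(R'/b)^9\le Ch^{-4}/n$.
- The ending lies in $B(e,Ch)$, which contains a fixed point with probability at most $Ch^{-9}$.
- Elsewhere, link $i$ at time $t$ lies within $2h$ of a deterministic convex combination of $p_i$ and $o_{i+1}$, where $o_{n+1}=w_e$. This combination has density at most $CR'^{-8}$ given $\omega_i$, and at most $Cb^{-8}$ unconditionally. The resulting probabilities are at most $Ch^{-4}$ and $Cn^8h^{-8}$.

Lemma C.4 gives hardness $T\ge cn\ge c\delta^{-1/40}$.

**Dimension $d\ge23$.** Define $h_k$ and $R_k$ for $22\le k\le d$ by

$$R_d=1/\delta,\qquad R_k=h_k^{1+12/(k-2)},\qquad h_{k-1}=h_k^{\theta_k},\qquad\theta_k=\frac{(k+4)(k-3)}{(k+9)(k-2)}.$$

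Direct calculation gives, for $k\ge23$,

$$R_{k-1}=h_k^{1+6/(k-2)},\qquad R_k\le h_{k-1}^2,\qquad0<2(1-\theta_k)<\frac{12}{k-2}.\tag{C.3}$$

The middle inequality is equivalent to $(k+10)(k+9)\le2(k+4)(k-3)$.

We build a maze on $\mathbb R^k$ with $R=R_k$, taking $\rho=h_{k+1}$ for $k<d$. By (C.3), $(\rho/R)^k\le\rho^{-6}$, and this also holds at the top level. For $k=22$ use Lemma C.3, which applies because $R_{22}\le h_{23}^2$.

For $k\ge23$, put $h=h_k$ and $R'=R_{k-1}$, and set

$$S=h^2/R,\qquad n=\lfloor ch^2/h_{k-1}^2\rfloor,\qquad\tau=R/(12n+6).$$

By (C.3), $S$ and $n$ are large and $\tau\ge h$. Draw $o_1,\dots,o_n$ uniformly from $[0,R]^{k-1}$, and put $o_{n+1}=w_e$.

Let $Y_i$ be the bump centred at the midpoint of $[p_i,o_{i+1}]$, with semi-axis $\|p_i-o_{i+1}\|+4h$ along this segment and $4h$ across it. It equals $1$ on the balls of radius $2h$ about both endpoints. Fill $[R,2R]$ with the fades

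$$X_{p_i,h}\to Y_i\to X_{o_{i+1},h}\to X_{o_{i+1},\bar R'}\to X_{p_{i+1},h}\qquad(0\le i<n),$$

followed by $X_{p_n,h}\to Y_n\to X_{w_e,h}$.

Every fourth fade is a room. Each other fade joins some $X_{p,h}$ to a bump $Y$ equal to $1$ on $B(p,2h)$. Give it the guide $-2\tilde Y(w)a_h(w-p)$, where $\tilde Y$ is $Y$ dilated by two about its centre. On $\Sigma$ the gradient of this guide is $2(p-w)/\|p-w\|$. Since $Y$ has convex superlevel sets, (C.1) holds.

These guides are pieces of scale $h$, bounded by $CR$. By (C.3), all guides, including those of rooms, are bounded by $Ch_{k-1}^2$. As $S\tau=h^2/(12n+6)$, a small constant in the definition of $n$ ensures $|\beta'G|\le S/4$.

We check (C.2). Again only $O(1)$ indices are relevant at a given time. The parts within $CR'$ of an unconditioned centre contain a fixed point with probability at most $C(R'/R)^{k-1}\le Ch^{-6}$. For the ending, the bound is $C(\rho/R)^k\le Ch^{-6}$.

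The rest of link $i$ lies, in the $w$ variable, within $Ch$ of the points $(1-s)p_i+so_{i+1}$ with $s\in(h/R)\mathbb Z$ and $|s|\le5$. Given $\omega_i$, such a point has density at most $C\max\{R',|s|R\}^{1-k}$. The total probability is therefore at most

$$C\sum_{j\in\mathbb Z}\Big(\frac h{\max\{R',|j|h\}}\Big)^{k-1}\le C(h/R')^{k-2}=Ch^{-6}.$$

Inductively we may take $T'=c(h_{k-1}/h_{22})^2$, so $nT'\le h^2$ and (C.2) holds. Lemma C.4 gives hardness $c(h_k/h_{22})^2$. At the top level this is

$$T=c\,\delta^{-2(1-\vartheta_d)(d-2)/(d+10)}.$$

The product defining $\vartheta_d$ telescopes to $O(d^{-6})$.

**Return to the bilevel problem.** In either construction, put all pieces coming from base mazes into one class. Their scales are at most $\delta^{-1/2}$. Give each remaining scale its own class. Since $\ell=h\le1/\delta$ and $1\le S\le Ch^2\delta$, the top-level background also meets the hypothesis of Lemma C.1.

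We have $U(0)>0$ and $\sup U\le Ch^2$, while $U<0$ outside $B(0,\bar R)$. Hence the initial gap and the radius of the initial sublevel set of $F$ are bounded by constants.

Suppose an algorithm makes at most $T/q$ calls. With probability at least $3/4$, its output equals that of the run in which terminal pieces are withheld. The latter output is independent of $e$, so it lies in $\delta B(e,\rho)$ with probability at most $C(\rho/R)^d\le1/4$. Lemma C.2 now gives

$$\mathbb E\|\nabla F(\hat x)\|^2\ge\delta^2/2>\epsilon.$$

By averaging, this holds for some fixed instance. Since $1/q=\Theta(\epsilon^{-2})$, the two values of $T$ prove (b) and (c). ∎
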